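# Shrinking Projection of the Inertial Point: Exact Parameter Regions for Tseng-Type Algorithms and Acceleration in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

We study Tseng-type algorithms for a solvable inclusion $0\in(A+B)x$, with $A$ monotone and Lipschitz and $B$ maximally monotone, in which the inertial point is projected onto the intersection of all half-spaces generated so far. In $\mathbb R^d$ we prove a transfer principle. A continuous finite-memory update rule that commutes with translations and dilations converges on every such inclusion if and only if it is stable for projection onto each single convex set. The trajectory then has finite length and the best residual is $o(1/n)$, with constants depending on $d$. For constant inertia $\Lambda\ge0$ and relaxation $\beta>0$, the exact convergence region in $\mathbb R^d$ is $\Lambda<1$, $\beta<2(1+\Lambda)/(1+2\Lambda)$, so the classical barrier $\Lambda=1/3$ disappears. We also find the exact region in infinite dimensions, where the barrier remains. Finally, a variant with growing extrapolation, started from a bounded convex set containing a solution, has a geometrically decreasing best residual in $\mathbb R^d$ without any error bound.

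## 1. Introduction

Let $H$ be a real Hilbert space. The variational inclusion problem asks for $x\in H$ with
$$0\in(A+B)x.\tag{1}$$
Throughout, $A:H\to H$ is monotone and $L$-Lipschitz, $B:H\to2^H$ is maximally monotone, and the solution set $\Omega$ is nonempty.

Given a point $w$ and a stepsize $\ell>0$, Tseng's method [1] computes
$$\psi=(I+\ell B)^{-1}(w-\ell Aw),\qquad v=\frac{w-\psi}{\ell}-Aw+A\psi,\tag{2}$$
and moves to $w-\ell v$. Since $v\in(A+B)\psi$, we call $\|v\|$ the *residual*.

Alvarez and Attouch [2] added inertia to the proximal point method and proved weak convergence for a constant inertial factor below $1/3$. Abubakar et al. [3] combined inertia and relaxation with (2) in the relaxed inertial Tseng-type (RITT) algorithm
$$w_n=x_n+\Lambda(x_n-x_{n-1}),\qquad x_{n+1}=w_n-\beta\ell_nv_n,\tag{3}$$
where $(\psi_n,v_n)$ is computed at $w_n$. The known theory [4–7] permits large inertia only at the price of very small relaxation. For $A=0$, the limiting curve is
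$$\beta_\infty(\Lambda)=\frac{2(1-\Lambda)^2}{1-\Lambda+2\Lambda^2},\tag{4}$$
and $\beta_\infty(1/3)=1$. Already in the plane, (3) can diverge above this curve, and its worst-case residual is no better than $n^{-1/2}$ (Example 1; see [8] for $\Lambda=0$, $\beta=1$). Anchored methods attain $O(1/n)$ [9], which is optimal when the dimension is unrestricted [10].

Hammad, ur Rehman, and De la Sen [11] proposed to accelerate (3) by the shrinking projection of Takahashi, Takeuchi, and Kubota [12]. They intersect one new half-space per iteration and project the initial point:
$$x_{n+1}=P_{C_{n+1}}x_1.\tag{5}$$
Under additional hypotheses they obtain strong convergence, and they report fewer iterations in experiments, but they give no rate. In (5) the inertial point only selects the next half-space. This leaves open whether the shrinking sets can stabilize and accelerate the inertial motion itself.

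We answer this question by projecting the inertial point in place of the initial point:
$$C_{n+1}=\{z\in C_n:\langle v_n,z-\psi_n\rangle\le0\},\qquad x_{n+1}=(1-\beta)w_n+\beta P_{C_{n+1}}w_n.\tag{6}$$
Our results are the following.

(i) In $\mathbb R^d$, convergence on all problems (1) reduces to a test on one convex set at a time. This holds for every update rule in Definition 1, including multistep inertia. Passing the test forces finite length and summable residuals (Theorem 1).

(ii) For $\Lambda\ge0$ and $\beta>0$, scheme (6) always converges in $\mathbb R^d$ exactly when
$$\Lambda<1,\qquad\beta<\frac{2(1+\Lambda)}{1+2\Lambda}.\tag{7}$$
As $\Lambda\to1$, this bound tends to $4/3$, whereas (4) tends to $0$. In infinite dimensions the boundary is still (4), and above it the iterates can grow exponentially (Theorem 2).

(iii) In $\mathbb R^d$, extrapolation along the Tseng step may be arbitrarily large. If it grows like $4^n$, $0<\beta<1$, and $C_1$ is bounded, the best residual decreases geometrically (Theorem 3).

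The half-spaces in (6) are of the type used by Solodov and Svaiter [13]. Projection of the current iterate onto accumulated half-spaces appears in Ye and He [14]. For $\Lambda=0$ and $\beta=1$, finite length follows from the theory of self-contracted curves [15, 16], but inertial trajectories need not be self-contracted. Cutting-plane methods also converge geometrically in $\mathbb R^d$ [17, 18], with much better dependence on $d$ than we obtain. The point of (iii) is that extrapolation, relaxation, and one shrinking projection per iteration already produce such a rate.

## 2. Preparatory Lemmas and Definitions

For a nonempty closed convex set $C$, the metric projection satisfies
$$\langle x-P_Cx,z-P_Cx\rangle\le0\qquad(z\in C).\tag{8}$$
Hence, if $C'\subset C$ is nonempty, closed, and convex, then
$$\|P_{C'}x-P_Cx\|^2\le\operatorname{dist}(x,C')^2-\operatorname{dist}(x,C)^2.\tag{9}$$
We also use Opial's lemma, the maximal monotonicity of $A+B$, and the weak–strong sequential closedness of its graph [19].

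For $\xi=(\xi^1,\dots,\xi^m)\in H^m$, put $\|\xi\|=\max_i\|\xi^i\|$. A point of $H$ is added to $\xi$ componentwise.

**Definition 1.** A *rule* consists of a compact metric space $\Pi$ of parameters and continuous maps $W:\Pi\times H^m\to H$ and $F:\Pi\times H^m\times H\to H^m$ such that, for all $a\in H$ and $t>0$,
$$W(\pi,a+t\xi)=a+tW(\pi,\xi),\qquad F(\pi,a+t\xi,a+tp)=a+tF(\pi,\xi,p).$$
A *run* along nonempty closed convex sets $C_1\supset C_2\supset\cdots$ is a sequence
$$w_n=W(\pi_n,\xi_n),\qquad p_n=P_{C_{n+1}}w_n,\qquad\xi_{n+1}=F(\pi_n,\xi_n,p_n),\tag{10}$$
with arbitrary $\xi_1$ and $\pi_n\in\Pi$. The rule *passes the single-set test* if $\|\xi_n-p_n\|\to0$ for every run in which all the sets $C_n$ are equal.

In finite dimensions, continuity and homogeneity give a constant $K$ such that
$$\|W(\pi,\xi)-a\|\le K\|\xi-a\|,\qquad\|F(\pi,\xi,p)-a\|\le K(\|\xi-a\|+\|p-a\|).\tag{11}$$

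**Lemma 1.** *Let $(\psi,v)$ be given by (2), and put $E=\{z:\langle v,z-\psi\rangle\le0\}$. Then $\Omega\subset E$. If $\ell\|Aw-A\psi\|\le\sigma\|w-\psi\|$ with $\sigma<1$, then*
$$(1-\sigma)\|w-\psi\|\le\ell\|v\|,\qquad\langle v,w-z\rangle\ge\tfrac\ell2\|v\|^2\quad(z\in E).\tag{12}$$

*Proof.* The inclusion follows from monotonicity. The hypothesis says that $\|\ell v-(w-\psi)\|\le\sigma\|w-\psi\|$, which gives the first inequality. Squaring it gives $2\langle v,w-\psi\rangle\ge\ell\|v\|^2$, and the second inequality follows. □

**Lemma 2.** *If $D_k\subset\mathbb R^d$ are closed convex sets with $\operatorname{dist}(0,D_k)\le1$, then a subsequence of $P_{D_k}$ converges locally uniformly to the projection onto a nonempty closed convex set.*

*Proof.* The Arzelà–Ascoli theorem gives a limit $P$. By (8), $\langle x-Px,Py-Px\rangle\le0$ for all $x,y$. Thus $P$ is the projection onto the closed convex hull of its range. □

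The next lemma bounds the increase of a sequence of convex functions, as observed from a moving point, by an arbitrarily small multiple of the distance traveled plus a constant. We write $\mathbb B$ for the closed unit ball.

**Lemma 3.** *For every $d$ and $\kappa>0$ there is $M(d,\kappa)$ with the following property. Let $h_1\le\dots\le h_N$ be convex $1$-Lipschitz functions on $\mathbb R^d$ with $h_N-h_1\le1$ on $\mathbb B$, and let $y_1,\dots,y_N\in\mathbb B$. Then*
$$\sum_{k<N}\big(h_{k+1}(y_{k+1})-h_k(y_{k+1})\big)\le\kappa\sum_{k<N}\|y_{k+1}-y_k\|+M(d,\kappa).\tag{13}$$

*Proof.* On $Q=[-1,1]^d$, put $c_k(s)=\max_{y\in\mathbb B}(\langle s,y\rangle-h_k(y))$. These functions are continuous and convex, and $c_1\ge\dots\ge c_N\ge c_1-1$. Since the subgradients of $h_k$ lie in $Q$, on $\mathbb B$ we have
$$h_k(y)=\max_{s\in Q}\big(\langle s,y\rangle-c_k(s)\big).\tag{14}$$
We prove (13), by induction on $d$, for all functions defined on $\mathbb R^d$ by (14) with $c_k$ having the listed properties, and for arbitrary $y_k\in\mathbb R^d$. Denote the left side of (13) by $\Delta(h)$ and the sum on the right by $\mathcal L$. For $d=0$, the sum $\Delta(h)$ telescopes and is at most $1$.

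Let $d\ge1$, and choose an integer $J\ge4\sqrt d/\kappa$. Let $\Sigma$ be the set of points of $Q$ with at least one coordinate in $J^{-1}\mathbb Z$. It is the union of $b=d(2J+1)$ slices of dimension $d-1$. Define $\tilde h_k$ by restricting the maximum in (14) to $\Sigma$, and put $r_k=h_k-\tilde h_k$.

We claim that $r_k$ is $\kappa/4$-Lipschitz. At almost every $y$, both Lipschitz convex functions $h_k$ and $\tilde h_k$ are differentiable. Their gradients are then the unique maximizers $s\in Q$ and $\tilde s\in\Sigma$. If $s\in\Sigma$, then $s=\tilde s$. Otherwise, the segment $[s,\tilde s]$ meets the boundary of the grid cell containing $s$ at a point $s'\in\Sigma$. By concavity, the objective in (14) is at least as large at $s'$ as at $\tilde s$, so $s'=\tilde s$. In both cases $\|s-\tilde s\|\le\sqrt d/J\le\kappa/4$, which proves the claim.

Since $r_N-r_1\le h_N-h_1\le1$, we get
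$$\Delta(r)=r_N(y_N)-r_1(y_1)+\sum_{k<N}\big(r_k(y_k)-r_k(y_{k+1})\big)\le1+\tfrac\kappa2\mathcal L.$$

The maximum in (14) over one slice is the sum of a linear function independent of $k$ and a function of type (14) in $d-1$ variables. Each such maximum is nondecreasing in $k$. Hence an increment of $\tilde h_k$ is at most the sum of the increments over all slices. The induction hypothesis yields
$$\Delta(\tilde h)\le\tfrac\kappa2\mathcal L+bM\big(d-1,\kappa/(2b)\big).$$
Adding the two estimates proves (13). □

**Lemma 4.** *Let $D_1\supset D_2\supset\cdots$ be closed convex subsets of $\mathbb R^d$ containing $z$. Let $u_k\in\mathbb R^d$ and $a_k\ge0$, and put $e_k=\operatorname{dist}(u_{k+1},D_{k+1})-\operatorname{dist}(u_{k+1},D_k)$. Suppose that, for some $q\in[0,1)$ and $K>0$,*
$$\|u_{k+1}-u_k\|\le Ka_k,\qquad a_{k+1}\le qa_k+Ke_k.\tag{15}$$
*Then $\sum_ka_k\le M(a_1+\|u_1-z\|)$, where $M$ depends only on $d,q,K$.*

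*Proof.* Take $z=0$, and put $t_k=a_1+\max_{i\le k}\|u_i\|$. If $t_1=0$, all $u_k$ and $a_k$ vanish. Otherwise set
$$y_k=u_k/t_k\in\mathbb B,\qquad h_k=\operatorname{dist}(\cdot,D_k/t_k).$$
The sets are convex and contain $0$, so $D_{k+1}/t_{k+1}\subset D_k/t_{k+1}\subset D_k/t_k$. Thus Lemma 3 applies, and
$$e_k/t_{k+1}\le h_{k+1}(y_{k+1})-h_k(y_{k+1}).$$
Moreover, $0\le t_{k+1}-t_k\le Ka_k$, which gives $\|y_{k+1}-y_k\|\le2Ka_k/t_k$.

For $\Gamma_N=\sum_{k\le N}a_k/t_k$, inequalities (13) and (15) give
$$\Gamma_N\le1+q\Gamma_N+2K^2\kappa\Gamma_N+KM(d,\kappa).$$
Choosing $\kappa=(1-q)/(4K^2)$ bounds every $\Gamma_N$ by a constant $\Gamma=\Gamma(d,q,K)$. Finally, $t_{k+1}\le t_k(1+Ka_k/t_k)$ implies $t_k\le t_1e^{K\Gamma}$. Hence $\sum_ka_k\le\Gamma e^{K\Gamma}t_1$. □

## 3. Shrinking Projection of the Inertial Point

We state the method for a general rule. The stepsize update is the one used in [3, 11, 20] and does not require $L$.

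> **Algorithm 1.**
>
> **Initialization:** choose a rule, a state $\xi_1$, parameters $\pi_n\in\Pi$, $\ell_1>0$, and $\rho\in(0,1)$. Put $C_1=H$.
>
> **St. (i).** Put $w_n=W(\pi_n,\xi_n)$.
>
> **St. (ii).** Compute $(\psi_n,v_n)$ by (2) from $w_n$ and $\ell_n$. If $Aw_n=A\psi_n$, put $\ell_{n+1}=\ell_n$. Otherwise put
> $$\ell_{n+1}=\min\Big\{\ell_n,\frac{\rho\|w_n-\psi_n\|}{\|Aw_n-A\psi_n\|}\Big\}.$$
>
> **St. (iii).** Put $C_{n+1}=\{z\in C_n:\langle v_n,z-\psi_n\rangle\le0\}$.
>
> **St. (iv).** Put $p_n=P_{C_{n+1}}w_n$ and $\xi_{n+1}=F(\pi_n,\xi_n,p_n)$, and repeat with $n+1$.

The iteration is run indefinitely. We record three observations.

(i) By Lemma 1, $\Omega\subset C_n$, so the projections exist.

(ii) The stepsizes decrease to a limit at least $\min\{\ell_1,\rho/L\}$, and
$$\ell_n\|Aw_n-A\psi_n\|\le\rho(\ell_n/\ell_{n+1})\|w_n-\psi_n\|.$$
Thus Lemma 1 gives, for all large $n$,
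$$\tfrac{1-\rho}2\|w_n-\psi_n\|\le\ell_n\|v_n\|\le2\|w_n-p_n\|.\tag{16}$$
If $\ell_1\le\rho/L$, the stepsize is constant and (16) holds for every $n$.

(iii) Suppose that $A=0$ and $B=N_C$ is the normal cone of a nonempty closed convex set. Then $\psi_n=P_Cw_n$ is the projection of $w_n$ onto the newest half-space, and it belongs to $C\subset C_{n+1}$. Hence $p_n=P_Cw_n$.

We call a rule *admissible on $H$* if, for every problem (1) and every initialization, all components of $\xi_n$ converge weakly to one point of $\Omega$.

**Theorem 1.** *A rule on $\mathbb R^d$ is admissible if and only if it passes the single-set test. In that case there is $M$, depending only on $d$ and the rule, such that Algorithm 1 satisfies*
$$\sum_{n\ge1}\big(\|\xi_{n+1}-\xi_n\|+\|w_n-p_n\|\big)\le M\|\xi_1-z\|\qquad(z\in\Omega).\tag{17}$$
*Moreover, $\sum_n\|v_n\|<\infty$, and hence $\min_{k\le n}\|v_k\|=o(1/n)$. If $\ell_1\le\rho/L$, then $\sum_n\|v_n\|\le2M\|\xi_1-z\|/\ell_1$.*

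*Proof.* Necessity follows from observation (iii) and (11). Assume now that the rule passes the test. The argument has four parts.

*Part 1. One-step estimates.* For any run (10), define
$$V_n=\|\xi_n-w_n\|+\|w_n-p_n\|$$
and, for $i>n$,
$$e(n,i)=\operatorname{dist}(w_i,C_{i+1})-\operatorname{dist}(w_i,C_{n+1})\ge0.$$
Taking $a=w_n$ in (11) gives $\|\xi_{n+1}-w_n\|\le KV_n$ and $\|w_{n+1}-w_n\|\le K^2V_n$. Therefore, for a constant $K_0$,
$$\|\xi_{n+1}-\xi_n\|+\|w_{n+1}-w_n\|\le K_0V_n,\qquad V_{n+1}\le K_0V_n+e(n,n+1).\tag{18}$$

*Part 2. A uniform alternative.* We claim that there is an integer $T\ge1$ such that, for every run and every $n$, some $i\in(n,n+T]$ satisfies
$$V_i\le V_n/2\qquad\text{or}\qquad e(n,i)\ge V_n/T.\tag{19}$$
This is automatic when $V_n=0$. Suppose that the claim fails for every $T$. After shifting the index, translating, and dilating, we obtain for each $T$ a run with $w_1=0$, $V_1=1$, and
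$$V_i>1/2,\qquad e(1,i)<1/T\qquad(2\le i\le T+1).$$
By Lemma 2 and a diagonal argument, we may let $T\to\infty$ along a subsequence for which $\xi_1$ converges, each $\pi_i$ converges, and $P_{C_2}\to P_C$ locally uniformly.

We show by induction that each $\xi_i$ converges. If $\xi_i$ converges, so does $w_i$. By (9) and $e(1,i)\to0$, we have $p_i-P_{C_2}w_i\to0$; for $i=1$ this difference is zero. Thus $p_i$ converges to the projection of $\lim w_i$ onto $C$, and $\xi_{i+1}$ converges.

The limit is a run on the single set $C$ with $V_i\ge1/2$ for all $i$. However, the test and (11), with $a=p_i$, imply $V_i\to0$. This contradiction proves the claim.

*Part 3. Summability.* Consider Algorithm 1. Put $n_1=1$, and let $n_{k+1}$ be the first $i>n_k$ satisfying (19) with $n=n_k$. Set
$$a_k=V_{n_k},\qquad u_k=w_{n_k},\qquad D_k=C_{n_k+1}.$$
The quantity $e_k$ of Lemma 4 is then $e(n_k,n_{k+1})$.

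For $n_k<i<n_{k+1}$, we have $e(i-1,i)\le e(n_k,i)\le a_k$. By (18),
$$V_i\le(K_0+1)^{i-n_k}a_k\qquad(n_k\le i<n_{k+1}).\tag{20}$$
Hence $\|u_{k+1}-u_k\|\le K_1a_k$, where $K_1=T(K_0+1)^T+1$. Similarly, $a_{k+1}\le(K_0+1)^Ta_k+e_k$.

By (19), either $a_{k+1}\le a_k/2$ or $a_k\le Te_k$. In both cases,
$$a_{k+1}\le\tfrac12a_k+K_1e_k.$$
Lemma 4 and (20) now bound $\sum_nV_n$ by a constant times $V_1+\|w_1-z\|$. By (11) and $z\in C_2$, this is at most a constant times $\|\xi_1-z\|$. Together with (18), this proves (17).

*Part 4. The limit solves (1).* Since $\sum_nV_n<\infty$, the points $w_n$ and all components of $\xi_n$ converge to one point $\bar x$. By (16), $\psi_n\to\bar x$ and the stated bounds on $\sum_n\|v_n\|$ hold. The graph of $A+B$ is closed, so $\bar x\in\Omega$. Finally,
$$\tfrac n2\min_{k\le n}\|v_k\|\le\sum_{n/2<k\le n}\|v_k\|\longrightarrow0.\qquad\square$$

*Remark 1.* The test is often immediate. Consider multistep inertia,
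$$w_n=x_n+\sum_{j=1}^r\Lambda_{j,n}(x_{n-j+1}-x_{n-j}),\qquad x_{n+1}=p_n,$$
with $\sum_j|\Lambda_{j,n}|\le\Lambda<1$. On a single set, $\|x_{n+1}-x_n\|\le\|w_n-x_n\|$ for $n\ge2$, so the increments tend to zero. Theorem 1 therefore applies, whatever the signs and variation of the coefficients.

We next determine the exact parameter regions for (6), where $\xi_n=(x_{n-1},x_n)$ and $w_n$ is given by (3).

**Theorem 2.** *Let $\Lambda\ge0$ and $\beta>0$ be constant.*

(a) *If $1\le\dim H<\infty$, rule (6) is admissible if and only if (7) holds. In that case all conclusions of Theorem 1 hold.*

(b) *If $\dim H=\infty$, it is admissible if and only if $\Lambda<1$, $\beta<2$, and $\beta\le\beta_\infty(\Lambda)$. If $\Lambda<1$ and $\beta_\infty(\Lambda)<\beta<2$, there are a problem with $A=0$ and initial points for which $\|x_n\|$ grows exponentially.*

*Proof.* Put $d_n=x_n-x_{n-1}$ and $g_n=w_n-p_n$. Then
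$$d_{n+1}=\Lambda d_n-\beta g_n,\qquad p_n=x_{n+1}-(1-\beta)g_n.\tag{21}$$

*Part 1. Condition (7) is necessary in every dimension.* If $\Lambda\ge1$, take $A=B=0$ and $x_0\ne x_1$. Then $d_{n+1}=\Lambda d_n$, and the iterates are unbounded.

If $\beta\ge2(1+\Lambda)/(1+2\Lambda)$, take $A=0$ and $B=N_{\{0\}}$, so that $p_n=0$. The characteristic polynomial $t^2-(1-\beta)((1+\Lambda)t-\Lambda)$ is nonpositive at $-1$. It has a root $t\le-1$, and the orbit $x_n=t^nx_0$ with $x_0\ne0$ does not converge weakly. In particular, every $\beta\ge2$ is excluded.

*Part 2. Condition (7) implies the single-set test.* On a fixed set, (8) and (21) give, for $n\ge2$,
$$0\ge\langle g_n,p_{n-1}-p_n\rangle=-\langle g_n,d_{n+1}\rangle+(1-\beta)\langle g_n,g_n-g_{n-1}\rangle.\tag{22}$$
Substituting $\beta g_n=\Lambda d_n-d_{n+1}$ verifies the identity
$$-\langle g_n,d_{n+1}\rangle=\frac{\beta\|g_n\|^2}{1+\Lambda}+\frac{\Lambda}{2\beta}\big(\|d_{n+1}\|^2-\|d_n\|^2\big)+\frac{\Lambda(1-\Lambda)}{2\beta(1+\Lambda)}\|d_{n+1}+d_n\|^2.$$
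The last term in (22) is at least
$$(1-\beta)\|g_n\|^2-\tfrac{|1-\beta|}2\big(\|g_n\|^2+\|g_{n-1}\|^2\big).$$
Thus $E_n=\frac{\Lambda}{2\beta}\|d_{n+1}\|^2+\frac{|1-\beta|}2\|g_n\|^2$ satisfies
$$E_n+\Big(\frac{\beta}{1+\Lambda}-2\max\{\beta-1,0\}\Big)\|g_n\|^2\le E_{n-1}.$$
This is a dissipation inequality of the kind used in [21], and its coefficient is positive by (7). Hence $g_n\to0$. Then (21) gives $d_n\to0$ and $\|\xi_n-p_n\|\to0$. Theorem 1 proves (a).

*Part 3. Sufficiency in (b).* We use the classical energy argument [2, 5], retaining one more term to include the boundary. Put
$$\nu=\frac{2-\beta}{\beta}>0,\qquad\chi=\nu(1-\Lambda)^2-\Lambda(1+\Lambda).$$
The condition $\beta\le\beta_\infty(\Lambda)$ is equivalent to $\chi\ge0$.

Fix $z\in\Omega$, and put $\delta_n=\|x_n-z\|^2$. By (8) and direct expansion,
$$\begin{aligned}
\delta_{n+1}&\le\|w_n-z\|^2-\nu\|d_{n+1}-\Lambda d_n\|^2,\\
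\|w_n-z\|^2&=(1+\Lambda)\delta_n-\Lambda\delta_{n-1}+\Lambda(1+\Lambda)\|d_n\|^2,\\
\|d_{n+1}-\Lambda d_n\|^2&=(1-\Lambda)\big(\|d_{n+1}\|^2-\Lambda\|d_n\|^2\big)+\Lambda\|d_{n+1}-d_n\|^2.
\end{aligned}$$
Therefore $\mathcal E_n=\delta_n-\Lambda\delta_{n-1}+\nu(1-\Lambda)\|d_n\|^2$ satisfies
$$\mathcal E_{n+1}\le\mathcal E_n-\chi\|d_n\|^2-\nu\Lambda\|d_{n+1}-d_n\|^2.$$
Since $\delta_n\le\Lambda\delta_{n-1}+\mathcal E_1$, the iterates are bounded and $\mathcal E_n$ converges.

At least one of $\chi$ and $\Lambda$ is positive, so $d_{n+1}-d_n\to0$. For each fixed $k$, it follows that $kd_n=x_{n+k}-x_n+o(1)$. Boundedness now forces $d_n\to0$.

Consequently, $\mathcal E_n=(1-\Lambda)\delta_n+o(1)$, so $\delta_n$ converges. Also, (16) and (21) give $v_n\to0$ and $\psi_n-x_n\to0$. Every weak cluster point is thus a solution, and Opial's lemma gives weak convergence.

*Part 4. Divergence when $\chi<0$.* We construct a growing profile that travels along $\ell^2(\mathbb Z)\subset H$. Define
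$$G(t)=\frac{(1-t)(t-\Lambda)}\beta,\qquad Y(t)=(1+\Lambda)t-\Lambda-G(t).$$
For $t=e^{i\omega}$ and $s=2-2\cos\omega$, direct calculation gives $\overline{G(t)}Y(t)=\alpha(\omega)+i\gamma(\omega)$, where
$$\alpha=\frac{s(-\chi-\nu\Lambda s)}{2\beta},\qquad\gamma=\frac{(1-\Lambda+\Lambda s)\sin\omega}{\beta}.\tag{23}$$

Let $S$ be the bilateral shift, and let $b$ be the normalization of $(I+S)^Ne_0$. For $\lambda\ge1$, put $U=\lambda S$, $g=G(U)b$, and $y=Y(U)b$. We shall choose $N$ and $\lambda>1$ so that, for all $k\ge1$,
$$\langle g,y\rangle>0,\qquad\langle g,y-U^ky\rangle>0,\qquad\langle g-U^kg,y-U^ky\rangle>0.\tag{24}$$

First take $\lambda=1$. Let $\mu$ be the probability measure on $[-\pi,\pi]$ with density proportional to $\cos^{2N}(\omega/2)$. By Parseval's identity, the last two expressions in (24) equal $X_k+Z_k$ and $2X_k$, where
$$X_k=\int\alpha(\omega)(1-\cos k\omega)\,d\mu,\qquad Z_k=\int\gamma(\omega)\sin k\omega\,d\mu.$$

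Up to absolute constants, the density of $\mu$ is at most $\sqrt N e^{-N\omega^2/4}$ everywhere and at least $\sqrt N$ for $|\omega|\le N^{-1/2}$. Put $\tau=\min\{1,k/\sqrt N\}$. Then
$$1-\cos k\omega\le2\tau^2(1+N\omega^2),\qquad|\sin k\omega|\le\tau(1+\sqrt N|\omega|).$$
We also have $4\omega^2/\pi^2\le s\le\omega^2$ and $\int_0^1t^2(1-\cos at)\,dt\ge c\min\{1,a^2\}$. Hence, with absolute constants $c,c'>0$,
$$\int s(1-\cos k\omega)\,d\mu\ge\frac{c\tau^2}N,\qquad\int s^2(1-\cos k\omega)\,d\mu\le\frac{c'\tau^2}{N^2},$$
$$\Big|\int s\sin\omega\sin k\omega\,d\mu\Big|\le\frac{c'\tau}{N^{3/2}}.$$
Integration by parts gives
$$\int_{-\pi}^{\pi}\sin\omega\sin k\omega\,\cos^{2N}\tfrac\omega2\,d\omega=\frac{2k}{N+1}\int_{-\pi}^{\pi}\cos k\omega\,\cos^{2N+2}\tfrac\omega2\,d\omega\ge0,$$
because $\cos^{2N+2}(\omega/2)$ has nonnegative Fourier coefficients.

Since $\chi<0$, these estimates show that, for all large $N$ and all $k\ge1$,
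$$X_k\ge c_1\tau^2/N,\qquad Z_k\ge-c_2\tau/N^{3/2},$$
where $c_1,c_2>0$ depend only on $\Lambda,\beta$. Fix an integer $k_0>c_2/c_1$. If $k\ge k_0$ and $N\ge k_0^2$, then $X_k+Z_k>0$.

For each $k<k_0$, the function $\gamma(\omega)\sin k\omega$ is positive for $0<|\omega|<\pi/k_0$. As $N\to\infty$, the mass of $\mu$ outside this interval is negligible compared with its mass on $[\pi/(4k_0),\pi/(2k_0)]$. Thus $Z_k>0$ for these finitely many $k$ when $N$ is large. Fix such an $N$.

The vectors $g$ and $y$ are supported in $\{0,\dots,N+2\}$. For $k>N+2$ and any $\lambda$, the last two expressions in (24) therefore equal $\langle g,y\rangle$ and $(1+\lambda^{2k})\langle g,y\rangle$. So (24) holds at $\lambda=1$ and amounts to finitely many strict inequalities. By continuity, it holds for some $\lambda>1$.

Now put $x_n=U^nb$, $\psi_n=U^{n-1}y$, and $g_n=U^{n-1}g$. The definitions of $G$ and $Y$ give
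$$w_n=\psi_n+g_n,\qquad x_{n+1}=w_n-\beta g_n.$$
Since $U$ is a multiple of an isometry, the first and third inequalities in (24) show that
$$\{(0,0)\}\cup\{(\psi_n,g_n/\ell_1):n\ge1\}$$
is monotone. Extend it to a maximally monotone operator $B$ on $H$, and take $A=0$. Then $0\in\Omega$, and (2) returns $\psi_n$ and $v_n=g_n/\ell_1$ at $w_n$.

The projection of $w_n$ onto the newest half-space is $\psi_n$. By the second inequality in (24), $\psi_n$ lies in every earlier half-space, so $p_n=\psi_n$. Thus $(x_n)$ is an orbit of (6), and $\|x_n\|=\lambda^n$. □

## 4. Extrapolated Shrinking Projection Tseng-Type Algorithm

As in alternated inertia [6, 22], we now extrapolate along the displacement produced by one plain step. Equivalently, the Tseng step is over-relaxed before it is projected. For large $\Lambda_n$, the resulting update resembles a Frank–Wolfe step on the shrinking set.

> **Algorithm 2.**
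>
> **Initialization:** choose $\ell\in(0,1/L)$, $\beta\in(0,1)$, numbers $\Lambda_n\ge0$, and a closed convex set $C_1$ containing $x_1$ and a solution.
>
> **St. (i).** Compute $(\psi_n,v_n)$ by (2) at $x_n$, and put $\phi_n=x_n-\ell v_n$.
>
> **St. (ii).** Put $w_n=\phi_n+\Lambda_n(\phi_n-x_n)$.
>
> **St. (iii).** Put $C_{n+1}=\{z\in C_n:\langle v_n,z-\psi_n\rangle\le0\}$.
>
> **St. (iv).** Put $p_n=P_{C_{n+1}}w_n$ and $x_{n+1}=(1-\beta)x_n+\beta p_n$, and repeat with $n+1$.

**Theorem 3.** *Run Algorithm 2 in $\mathbb R^d$.*

(a) *If $\sup_n\Lambda_n<\infty$, then $(x_n)$ has finite length and converges to a solution, and $\sum_n\|v_n\|<\infty$.*

(b) *There is $M=M(d,\beta)$ with the following property. Let $D=\operatorname{diam}C_1<\infty$ and $0<\varepsilon\le D$. If $\Lambda_n\ge(D/\varepsilon)^2$ for at least $M\log(2D/\varepsilon)$ consecutive indices, then $\ell\|v_n\|\le\varepsilon$ at one of them.*

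(c) *If $D<\infty$ and $\Lambda_n=4^n$, then, with $c=c(d,\beta)>0$,*
$$\min_{k\le n}\|v_k\|\le\frac{4D}{\ell}e^{-cn}.\tag{25}$$

*Proof.*

*Part 1. Bounded extrapolation.* Put $a_n=\operatorname{dist}(x_n,C_{n+1})$. Lemma 1 gives $\ell\|v_n\|\le2a_n$, so
$$\|x_{n+1}-x_n\|\le\|w_n-x_n\|+a_n\le(3+2\Lambda_n)a_n.$$
By convexity, $\operatorname{dist}(x_{n+1},C_{n+1})\le(1-\beta)a_n$. Lemma 4 applies with $u_n=x_n$, $D_n=C_{n+1}$, and $q=1-\beta$. Thus $\sum_na_n<\infty$, and (a) follows from (12) and closedness of the graph.

*Part 2. The projection nearly maximizes a linear function.* Suppose that $\Lambda_j\ge(D/\varepsilon)^2$ and $\ell\|v_j\|>\varepsilon$ throughout a block of $N$ indices. For $j$ in the block, put
$$f_j(z)=\frac{\langle v_j,x_j-z\rangle}{\|v_j\|},\qquad b_j=f_j(p_j).$$
By (12), $f_j\ge\varepsilon/2$ on $C_{j+1}$, and in particular $b_j\ge\varepsilon/2$. For $z\in C_{j+1}$, inequality (8) gives
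$$(1+\Lambda_j)\ell\|v_j\|\big(f_j(z)-b_j\big)\le\langle p_j-x_j,z-p_j\rangle\le\tfrac14\|z-x_j\|^2\le\tfrac14D^2.$$
Hence $f_j(z)\le b_j+\varepsilon/4\le3b_j/2$.

The sets
$$Q_n=\operatorname{conv}(C_n\cup\{x_n\}),\qquad R_n=Q_n+\tfrac\varepsilon4\mathbb B$$
decrease with $n$. Since $f_j(x_{j+1})=\beta b_j$, we have
$$0\le f_j\le\tfrac32b_j\ \text{ on }Q_{j+1},\qquad\operatorname{osc}_{R_{j+1}}f_j\le3b_j,\tag{26}$$
where $\operatorname{osc}$ denotes the maximum minus the minimum.

*Part 3. Volume decreases every $d+1$ steps.* We claim that, for some $\eta=\eta(d,\beta)\in(0,1/4]$,
$$\operatorname{vol}R_{n+d+1}\le(1-\eta^d)\operatorname{vol}R_n\tag{27}$$
whenever $n,\dots,n+d$ belong to the block.

Suppose that (27) fails. For every $a\in R_n$, the subset $a+\eta(R_n-a)$ of $R_n$ has volume $\eta^d\operatorname{vol}R_n$, so it meets $R_{n+d+1}$. Therefore, on passing from $R_n$ to $R_{n+d+1}$, each extreme value of an affine function $f$ changes by at most $\eta\operatorname{osc}_{R_n}f$. For $n\le j\le n+d$, this and (26) give
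$$\operatorname{osc}_{R_n}f_j\le6b_j,\qquad f_j\ge-6\eta b_j\ \text{ on }Q_n.$$

If $n\le i\le j$, then $x_j$ is a convex combination of $x_i$, with weight $(1-\beta)^{j-i}$, and points of $Q_n$. Since $f_j(x_j)=0$, it follows that
$$|f_j(x_i)|\le6\eta(1-\beta)^{-d}b_j.\tag{28}$$

Consider the square matrix of order $d+1$ with entries
$$m_{ji}=\frac{f_j(x_{i+1})-f_j(x_i)}{b_j}\qquad(n\le i,j\le n+d).$$
Its entries are inner products of two families of vectors in $\mathbb R^d$, so its determinant is zero. Its diagonal entries equal $\beta$. By (26), $|m_{ji}|\le3/2$ for $i>j$. By (28), $|m_{ji}|\le12\eta(1-\beta)^{-d}$ for $i<j$.

Every nonidentity permutation uses an entry with $i<j$. The determinant is thus $\beta^{d+1}+O_{d,\beta}(\eta)$, which is nonzero for small $\eta$. This contradiction proves (27).

*Part 4. The rate.* Each $R_n$ contains a ball of radius $\varepsilon/4$ and lies in a ball of radius $D+\varepsilon/4$. Hence (27) gives
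$$\Big\lfloor\frac N{d+1}\Big\rfloor\eta^d\le d\log\Big(1+\frac{4D}\varepsilon\Big),$$
which proves (b).

For (c), take $c=\min\{1/(2M),(\log2)/2\}$ and $\varepsilon=2De^{-cn}$. If $0<\varepsilon\le D$, apply (b) to the indices in $(n/2,n]$. Otherwise (25) follows from $\ell\|v_1\|\le2D$. □

## 5. Solving a Minimization Problem

Consider
$$\min_{x\in\mathbb R^d}\Phi(x),\qquad\Phi=f+\sigma,\tag{29}$$
where $f$ is convex with $L$-Lipschitz gradient and $\sigma$ is proper, convex, and lower semicontinuous. This is (1) with $A=\nabla f$ and $B=\partial\sigma$.

**Theorem 4.** *Suppose that (29) has a minimizer. Under (7), scheme (6) converges to a minimizer with finite length. If $C_1$ has diameter $D<\infty$ and contains a minimizer, then Algorithm 2 with $\Lambda_n=4^n$ satisfies*
$$\min_{k\le n}\Phi(\psi_k)-\min\Phi\le\frac{8D^2}{\ell}e^{-cn},\qquad c=c(d,\beta)>0.$$

*Proof.* The first assertion is Theorem 2(a). Let $z\in C_1$ be a minimizer. Nonexpansiveness of the resolvent gives $\|\psi_k-z\|\le(1+\ell L)D\le2D$. Since $v_k\in\partial\Phi(\psi_k)$, we get $\Phi(\psi_k)-\Phi(z)\le2D\|v_k\|$. Now apply (25). □

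## 6. Solving a Split Feasibility Problem

Let $T$ be a linear map from $\mathbb R^d$ to a Hilbert space, and let $\mathcal C$ and $\mathcal Q$ be closed convex sets in the two spaces. We seek
$$x\in\mathcal C\quad\text{with}\quad Tx\in\mathcal Q.\tag{30}$$
Take $A=T^*(I-P_{\mathcal Q})T$ and $B=N_{\mathcal C}$.

**Theorem 5.** *Suppose that (30) is solvable. Under (7), scheme (6) converges to a solution with finite length. If $C_1$ has diameter $D<\infty$ and contains a solution, then Algorithm 2 with $\Lambda_n=4^n$ produces points $\psi_k\in\mathcal C$ with*
$$\min_{k\le n}\operatorname{dist}(T\psi_k,\mathcal Q)\le\frac{4D}{\sqrt\ell}e^{-cn/2},\qquad c=c(d,\beta)>0.$$

*Proof.* Apply Theorem 4 to $f(x)=\frac12\operatorname{dist}(Tx,\mathcal Q)^2$ and the indicator function of $\mathcal C$. The minimum value is zero. □

## 7. Examples and Discussion

The following examples are exact computations.

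*Example 1 (RITT without shrinking sets).* Let $0\le\Lambda<1$ and $\beta>0$. Identify $\mathbb R^2$ with $\mathbb C$, take $A=0$, and put $Bx=ax/\ell$ with $\operatorname{Re}a\ge0$. Then $x_n=t^n$ is an orbit of (3) whenever $G(t)=aY(t)$.

If $\beta>\beta_\infty(\Lambda)$, formula (23) and continuity give a point $t$ with $|t|>1$ and $\operatorname{Re}(G(t)/Y(t))>0$. So (3) can diverge in the plane.

Next take $a=i\omega$ with $\omega$ small. The simple root $t=1$ of $G$ moves to
$$t=1-\frac{i\beta\omega}{1-\Lambda}+O(\omega^2),$$
so $|t|=1+O(\omega^2)$. For $\omega=N^{-1/2}$, the first $N$ residuals are all of order $N^{-1/2}$. Under (7), scheme (6) has best residual $O(1/N)$ uniformly over the same problems.

*Example 2 (each ingredient of Algorithm 2 is needed).* On $\mathbb R$, take $A=0$, $B=(2\varepsilon/\ell)\,\partial|\cdot|$, and $C_1=[-1,1]$, with $\varepsilon$ small. While $|x_n|>2\varepsilon$, we have $\ell|v_n|=2\varepsilon$, and the new half-line is $\{z:z\operatorname{sign}x_n\le|x_n|-2\varepsilon\}$.

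(i) If $\Lambda_n=0$ and $x_1=1$, each step has length $2\beta\varepsilon$. Order $1/\varepsilon$ iterations are needed.

(ii) If $\Lambda_n\ge4/\varepsilon^2$ and $x_1=1$, but $\beta=1$, the iterates alternate between the endpoints of $C_n$. Each step shortens the interval by $2\varepsilon$, so order $1/\varepsilon$ iterations are again needed.

(iii) If $\Lambda_n\ge4/\varepsilon^2$ and $0<\beta<1$, but only $C_1$ and the newest half-line are kept, then $p_n=-\operatorname{sign}x_n$. The points $\pm\beta/(2-\beta)$ form a cycle.

*Example 3 (the test problem of [11]).* That problem is posed in $L_2([0,2\pi])$ with $T=I$, a half-space whose normal is the constant function $1$, and a ball centered at $\sin$. For equal initial points, scheme (6) stays in $\operatorname{span}\{1,\sin,x_1\}$. Theorem 2(a) thus applies with $d\le3$, and this test cannot reveal the infinite-dimensional obstruction of Theorem 2(b).

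*Remark 2.* Our results concern projection of the inertial or extrapolated point, and we claim no rate for the anchored scheme (5). The rates refer to the best residual and count iterations. All half-spaces are stored, and the constants obtained grow very rapidly with $d$. In view of Theorem 2(b), finite dimensionality cannot be dropped from Theorem 1.
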